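\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\step}[1]{\begin{center}\textbf{#1}\end{center}}

\title{\bf A Short Proof that Transformers Perform PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can run numerical algorithms on the data they receive as input. He, Cao, Chen, Wu, Fan and Liu showed that a ReLU Transformer can recover the top $k$ principal components of a data matrix. We give a short, self-contained proof of their approximation theorem, with the same architecture, input and depth. The network repeats four polynomial updates, and a two-head attention layer computes each of them exactly. The analysis consists of one scalar inequality and one linear recursion. It needs neither approximation theory nor an eigenvector perturbation theorem. The conclusion is also stronger: two heads replace $C\lambda_1^d/\epsilon^2$, one of the two error terms disappears, and the error bound is independent of the dimension.
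\end{abstract}

\section{Introduction}

One explanation for the versatility of large language models is that a Transformer with fixed weights can execute an algorithm on its input. This view was developed for supervised problems, where attention layers carry out gradient descent \cite{oswald,bai}. He et al.\ \cite{he} extended it to unsupervised learning. Their main theorem \cite[Theorem 2.1]{he}, on which their pre-training and clustering guarantees rest, says that a ReLU Transformer can approximate the leading $k$ eigenvectors of $XX^\top$ from the data matrix $X$.

Their proof simulates the Power Method step by step. Each step divides by a norm, which the architecture cannot do exactly. The division, and later an eigenvalue estimate, are therefore approximated by large sums of ReLUs in $d$ variables, and the resulting errors are followed through every layer. The argument imports a ReLU approximation theorem \cite{bai}, a convergence theorem for the Power Method \cite{blum}, and the Davis--Kahan theorem \cite{yu}. We show that all of this can be avoided.

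\paragraph{Contributions.}
The proof rests on three simplifications.
\begin{enumerate}
\item \emph{The network is exact.} We use a version of the Power Method in which every line is an attention layer, so there is no simulation error to follow. Deflation acts on $X$ itself, so the network computes no covariance matrix and no eigenvalue.
\item \emph{Normalization costs one inequality.} Each vector is normalized once, by the Newton--Schulz iteration. Lemma \ref{lem:norm} controls its length and its direction together.
\item \emph{No perturbed eigenvector appears.} We compare powers of the computed and the ideal deflated matrices directly. This loses a factor linear in the number of iterations at each deflation, and exponential convergence absorbs the loss.
\end{enumerate}

\subsection{Related Works}

\paragraph{Eigenvector Computation by Transformers.}
We take the model, the input format and the plan of alternating power iteration with deflation from \cite{he}. The closest other construction is that of Giannou et al.\ \cite{giannou}, who approximately emulate power iteration for one eigenvector on a looped softmax Transformer. The idea of postponing normalization and then performing it by Newton's method is already in their work. Cheng, Carin and Sra \cite{cheng} implement subspace iteration with linear attention. Wu, Zhang and Cao \cite{wu} show that training a looped linear Transformer produces the Power Method for the leading component, and their layers perform the shifted update in line (b) below. In \cite{cheng,wu} these positive results use a normalization operation built into the architecture, which the model of \cite{he} lacks.

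\paragraph{Other Tools.}
Obtaining linear attention from two opposite ReLU heads is a known device, used in \cite{bai,he}. The Newton--Schulz iteration for orthonormalization is classical \cite{kovarik,bjorck}, as is deflation by projection; see \cite{mackey}. Liao et al.\ \cite{liao} study in detail how errors propagate through Hotelling's deflation. Our contribution is the combination of these ingredients and its short analysis. None of the cited results is needed in the proofs.

\paragraph{Notations}
We write $[k]=\{1,\ldots,k\}$ and $e_i$ for the standard basis vectors. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The ReLU $\sigma(x)=\max\{x,0\}$ acts entrywise, and logarithms are natural.

\paragraph{Organizations}
Section \ref{sec:pca} gives the model, the algorithm and the results, and Section \ref{sec:disc} discusses their limits. Appendix \ref{app:proofs} contains the whole proof. Appendix \ref{app:conv}, which the proof does not use, justifies our reading of the original statement.

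\section{Learning PCA}\label{sec:pca}

We first recall the architecture, then describe the algorithm it will run, and finally state the guarantees. Throughout, $X\in\R^{d\times N}$ and $k\le d\le N$.

\subsection{The Transformers}

The following is the model of \cite{he}.

\begin{definition}[Transformer]
An attention layer with $M$ heads and a fully connected (FC) layer act on $H\in\R^{D\times N}$ by
\[
H\mapsto H+\frac1N\sum_{m=1}^M(V_mH)\,\sigma\big((Q_mH)^\top(K_mH)\big),
\qquad
H\mapsto H+W_2\,\sigma(W_1H),
\]
where $V_m,Q_m,K_m\in\R^{D\times D}$. A Transformer $TF_\theta$ with $L$ layers applies $L$ such pairs in turn, followed by a readout $H\mapsto\tilde W_0H\tilde W_1$. Its parameter norm $\|\theta\|_{op}$ is the maximum over the layers of
\[
\max_m\{\|Q_m\|,\|K_m\|\}+\sum_m\|V_m\|+\|W_1\|+\|W_2\|+\|\tilde W_0\|+\|\tilde W_1\|.
\]
\end{definition}

\subsection{The Power Method without Division}

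The algorithm has two parameters: an integer $t\ge1$ and a fixed upper bound $B$ on $\|XX^\top\|$. It starts from unit vectors $p_1,\ldots,p_k\in\R^d$.

\begin{algorithm}\label{alg}
Set $Y\gets X$. For $i=1,\ldots,k$, run the following stage.
\begin{center}
\begin{tabular}{lll}
(a) Load: & $u\gets2^{-t}p_i$ & once,\\[2pt]
(b) Multiply: & $u\gets u+B^{-1}YY^\top u$ & $t$ times,\\[2pt]
(c) Normalize: & $u\gets u+\frac12(1-\|u\|^2)\,u$ & $3t$ times,\\[2pt]
(d) Deflate: & $Y\gets Y-uu^\top Y$ & once.
\end{tabular}
\end{center}
The output of the stage is $\wh v_i=u$.
\end{algorithm}

Line (b) turns $u$ towards the leading eigenvector of $YY^\top$, and the factor $2^{-t}$ keeps it inside the unit ball meanwhile. Line (c) stretches $u$ to nearly unit length without turning it. Line (d) removes this direction from the data.

\subsection{Theoretical Results}

\paragraph{The Auxiliary Matrix.}
We use the input of \cite{he} unchanged. It consists of $k+4$ blocks of size $d\times N$, so $D=(k+4)d$. From top to bottom they are
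\[
X,\qquad 0,\qquad E=[\,I_d,\;0\,],\qquad Z=[\,p_1,\ldots,p_k,\;0\,],\qquad U_1=\cdots=U_k=0.
\]
The output $TF_\theta(H)\in\R^{kd}$ stacks the estimates $\wh v_1,\ldots,\wh v_k$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $XX^\top$, with orthonormal eigenvectors $v_1,\ldots,v_d$, and put $\lambda_{d+1}=0$. Fix $0<\Delta\le B$ and $0<\delta\le1$, and write $\gamma=\Delta/B$.

\begin{assumption}\label{ass}
We have $\lambda_1\le B$, and for every $i\in[k]$ we have $\lambda_i-\lambda_{i+1}\ge\Delta$ and $p_i^\top v_i\ge\delta$.
\end{assumption}

\begin{theorem}[Transformer Approximation of Principal Components]\label{thm}
Let $0<\epsilon_0\le1/\delta$ and $\tau=\lfloor\epsilon_0^{-1}\log(1/(\epsilon_0\delta))\rfloor$. There is a Transformer with $L=2\tau+4k+1$ layers, two heads per layer and $\|\theta\|_{op}\le N\max\{1,1/B\}+4$ such that, on every input satisfying Assumption \ref{ass},
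\begin{equation}\label{eq:main}
\|\wh v_i-v_i\|\le6i\sqrt{\epsilon_0B/\Delta}\qquad\text{for all }i\in[k].
\end{equation}
In particular, take $B=\lambda_1$ and $C=7$. Then for every $\epsilon\ge0$ and $0\le\eta<k$,
\begin{equation}\label{eq:single}
\|\wh v_{\eta+1}-v_{\eta+1}\|\le C\tau\epsilon\lambda_1^2+\frac{C\lambda_1\sqrt{\epsilon_0}}{\Delta}\prod_{i=1}^{\eta}\frac{5\lambda_{i+1}}{\Delta},
\end{equation}
and for $k\ge2$ the Euclidean loss of the whole output satisfies
\begin{equation}\label{eq:joint}
\bigg(\sum_{i=1}^k\|\wh v_i-v_i\|^2\bigg)^{1/2}\le C\tau\epsilon k\lambda_1^2+C\bigg(\frac{\epsilon_0\lambda_1^2}{\Delta^2}\sum_{\eta=1}^{k-1}\prod_{i=1}^{\eta}\frac{25\lambda_{i+1}^2}{\Delta^2}\bigg)^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Bounds \eqref{eq:single} and \eqref{eq:joint} are the two conclusions of \cite[Theorem 2.1]{he}. That theorem allows $C\lambda_1^d/\epsilon^2$ heads, with $C$ depending on $d$, and its construction uses two heads already in the first layer. Here two heads suffice even for $\epsilon=0$. The conditions $\epsilon_0\le1/\delta$ and $k\ge2$ are implicit there, since otherwise $\tau$ is negative or the gap is undefined. Three points of the printed statement need care, and Appendix \ref{app:conv} gives an example for each.
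\begin{enumerate}
\item[(i)] The printed definition of $\Delta$ omits the gap $\lambda_k-\lambda_{k+1}$. We include it, because the theorem is false without it.
\item[(ii)] The product in \eqref{eq:single} is printed with upper limit $k$, whereas the proof in \cite{he} arrives at $\eta$. Our form implies the printed one whenever $\lambda_{k+1}\ge\Delta/5$, as the extra factors are then at least $1$. With no lower bound on $\lambda_{k+1}$, the printed form can fail.
\item[(iii)] The norm bound $B_{\lambda_1}$ is left unspecified in \cite{he}. Ours depends only on $\lambda_1$ and $N$. Some dependence on $N$ is forced by the factor $1/N$ in the attention layer.
\end{enumerate}
\end{remark}

The theorem follows from the next statement by a choice of parameters.

\begin{proposition}\label{prop}
For all integers $t\ge1$ and $r\in[k]$, there is a Transformer with $r(4t+2)$ layers, two heads per layer and $\|\theta\|_{op}\le N\max\{1,1/B\}+4$ that computes the first $r$ outputs of Algorithm \ref{alg} exactly and returns $\wh v_i=0$ for $i>r$. Under Assumption \ref{ass},
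\begin{equation}\label{eq:rate}
\|\wh v_i-v_i\|\le(17t/\delta)^i\,e^{-\gamma t/2}\qquad\text{for all }i\in[r].
\end{equation}
\end{proposition}

\begin{remark}
The depth needed is only logarithmic in the accuracy. Since $t\le(4k/\gamma)e^{\gamma t/(4k)}$, the right side of \eqref{eq:rate} is at most $(68k/(\gamma\delta))^ke^{-\gamma t/4}$. All $k$ errors are therefore at most $\alpha\in(0,1)$ with
\[
L=O\Big(\frac k\gamma\Big(k\log\frac{2k}{\gamma\delta}+\log\frac1\alpha\Big)\Big),
\]
where the implied constant is absolute.
\end{remark}

\section{Discussions}\label{sec:disc}

Like the theorem it reproves, our result concerns the existence of weights in exact arithmetic. We have not revisited the generalization and clustering results of \cite{he}. Three questions remain. \textbf{(1)} The iterate starts at length $2^{-t}$, so a low-precision version would have to interleave lines (b) and (c) or rescale in some other way. \textbf{(2)} We do not know the best dependence of the depth on $k$ and $\gamma$. \textbf{(3)} We do not know whether training finds layers like (c) when the architecture offers no normalization.

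\appendix
\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop}}

We use one lemma, which is proved in Section \ref{app:lemma}.

\begin{lemma}\label{lem:norm}
Let $u$ be the result of applying line (c) $m$ times to a vector $w$ with $\|w\|\le1$. Then $\|u\|\le1$, and for every unit vector $v$ and every $c>0$,
\[
c\,\|u-v\|\le2\|w-cv\|+(2/3)^m.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop}]
We write down the weights, bound the errors caused by deflation and by power iteration in terms of each other, and solve the resulting recursion.

\step{1. The Weights.}

Set all FC weights to zero. Since $\sigma(x)-\sigma(-x)=x$, the layer with heads $(V_1,Q_1,K_1)=(V,I,NG)$ and $(V_2,Q_2,K_2)=(-V,I,-NG)$ is the map
\[
H\mapsto H+VH\,(H^\top GH).
\]
Let $Y$ be the current top block of $H$. Let $S_Y,S_E,S_Z,S_i\in\R^{d\times D}$ be the coordinate projections that extract the blocks $Y,E,Z,U_i$. Each of the following choices changes just one block.
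\begin{center}
\begin{tabular}{clll}
\toprule
Line & $V$ & $G$ & Effect\\
\midrule
(a) & $S_i^\top S_Z$ & $2^{-t}S_E^\top e_ie_1^\top S_E$ & $U_i\gets U_i+2^{-t}ZE^\top e_ie_1^\top E$\\[3pt]
(b) & $S_i^\top S_Y$ & $B^{-1}S_Y^\top S_i$ & $U_i\gets U_i+B^{-1}YY^\top U_i$\\[3pt]
(c) & $S_i^\top S_i$ & $\frac12(S_E^\top S_E-S_i^\top S_i)$ & $U_i\gets U_i+\frac12U_i(E^\top E-U_i^\top U_i)$\\[3pt]
(d) & $S_Y^\top S_i$ & $-S_i^\top S_Y$ & $Y\gets Y-U_iU_i^\top Y$\\
\bottomrule
\end{tabular}
\end{center}
The first row turns $U_i=0$ into $[\,2^{-t}p_i,\;0\,]$. When $U_i=[\,u,\;0\,]$, we have
\[
U_iE^\top E=U_i,\qquad U_iU_i^\top=uu^\top,\qquad U_iU_i^\top U_i=\|u\|^2U_i.
\]
So the other rows preserve this form of $U_i$ and perform lines (b), (c) and (d) exactly. A stage takes $4t+2$ layers. After $r$ stages, the readout $\tilde W_0=[\,0,\;I_{kd}\,]$, $\tilde W_1=e_1\in\R^N$ returns the first columns of $U_1,\ldots,U_k$. The norm bound follows from $\|V\|\le1$ and $\|G\|\le\max\{1,1/B\}$.

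\step{2. The Deflation.}

Let $\wh A_i$ be the value of $B^{-1}YY^\top$ at the start of stage $i$, and put
\[
A_i=\frac1B\sum_{j=i}^d\lambda_jv_jv_j^\top,\qquad \xi_i=\|\wh A_i-A_i\|,\qquad s_i=\|\wh v_i-v_i\|.
\]
Then $\wh A_1=A_1$ and
\begin{equation}\label{eq:defl}
\wh A_{i+1}=(I-\wh v_i\wh v_i^\top)\wh A_i(I-\wh v_i\wh v_i^\top),\qquad
A_{i+1}=(I-v_iv_i^\top)A_i(I-v_iv_i^\top).
\end{equation}
The vector entering line (c) is $w_i=2^{-t}(I+\wh A_i)^tp_i$. If $\|\wh A_i\|\le1$, then $\|w_i\|\le1$, so $\|\wh v_i\|\le1$ by Lemma \ref{lem:norm}, and hence $\|\wh A_{i+1}\|\le1$. By induction these bounds hold at every stage, and all factors in \eqref{eq:defl} have norm at most $1$. Exchanging the factors one at a time and using $\|\wh v_i\wh v_i^\top-v_iv_i^\top\|\le2s_i$ gives
\begin{equation}\label{eq:xi}
\xi_1=0,\qquad\xi_{i+1}\le\xi_i+4s_i.
\end{equation}

\step{3. The Power Iteration.}

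Put $\rho=e^{-\gamma t/2}$. We claim that
\begin{equation}\label{eq:s}
\delta s_i\le3\rho+4t\xi_i.
\end{equation}
Since $\delta s_i\le2$, we may assume $t\xi_i\le1$. The matrix $I+A_i$ has the eigenvalue $\mu=1+\lambda_i/B\in[1,2]$ on $v_i$, and its other eigenvalues lie in $[1,\mu-\gamma]$. As $\mu-\gamma\le\mu e^{-\gamma/2}$,
\[
\big\|(I+A_i)^tp_i-\mu^t(p_i^\top v_i)v_i\big\|\le\mu^t\rho.
\]
Expanding the $t$-th power of $(I+A_i)+(\wh A_i-A_i)$ and bounding each product by the norms of its factors, we also get
\[
\big\|(I+\wh A_i)^t-(I+A_i)^t\big\|\le(\mu+\xi_i)^t-\mu^t\le\mu^t(e^{t\xi_i}-1)\le2t\xi_i\,\mu^t.
\]
Thus $\|w_i-cv_i\|\le(\mu/2)^t(\rho+2t\xi_i)$, where $c=(\mu/2)^tp_i^\top v_i\ge(\mu/2)^t\delta$. Apply Lemma \ref{lem:norm} with $m=3t$ and divide by $(\mu/2)^t\ge2^{-t}$ to obtain
\[
\delta s_i\le2\rho+4t\xi_i+(16/27)^t.
\]
This proves \eqref{eq:s}, because $16/27<e^{-1/2}\le e^{-\gamma/2}$.

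\step{4. The Recursion.}

Let $b_i=(3\rho+4t\xi_i)/\delta$, so that $s_i\le b_i$ by \eqref{eq:s}. By \eqref{eq:xi},
\[
b_1=3\rho/\delta,\qquad b_{i+1}\le b_i+16ts_i/\delta\le(17t/\delta)\,b_i.
\]
Hence $s_i\le(17t/\delta)^i\rho$, which is \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

\begin{proof}
Let $r$ be the largest integer in $\{0,\ldots,k\}$ with $36r^2\epsilon_0\le\gamma$. For $i>r$ the right side of \eqref{eq:main} exceeds $1$, so $\wh v_i=0$ is accurate enough. If $r=0$, take all weights to be zero. Otherwise put
\[
\ell=\log\frac1{\epsilon_0\delta}\ge\log36,\qquad t=\Big\lfloor\frac{\ell}{2r\epsilon_0}\Big\rfloor\ge\Big\lfloor\frac{18r\ell}{\gamma}\Big\rfloor\ge\frac{9r\ell}{\gamma}.
\]
Since $2rt\le\tau$, the network of Proposition \ref{prop} has at most $2\tau+2k$ layers. Pad it to depth $2\tau+4k+1$ with layers of zero weights, which act as the identity. From $e^\ell\ge36$ we get $9\ell\le e^\ell$, so $17t/\delta\le9\ell e^\ell\le e^{2\ell}$. For $i\le r$, \eqref{eq:rate} now gives
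\[
\|\wh v_i-v_i\|\le e^{2r\ell-9r\ell/2}\le e^{-\ell}\le\epsilon_0\le6i\sqrt{\epsilon_0/\gamma}.
\]
This proves \eqref{eq:main}.

Now let $B=\lambda_1$. Since $\lambda_1,\ldots,\lambda_k\ge\Delta$, we have $\sqrt{\lambda_1/\Delta}\le\lambda_1/\Delta$ and $\eta+1\le5^\eta\le\prod_{i=1}^\eta(5\lambda_{i+1}/\Delta)$ for $\eta<k$. So \eqref{eq:main} gives \eqref{eq:single} with $C=6$ and $\epsilon=0$. Square these bounds and add them. The term $\eta=0$ is at most $1/25$ of the term $\eta=1$, and $6\sqrt{26/25}<7$, so \eqref{eq:joint} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:norm}}\label{app:lemma}

\begin{proof}
Write $w=xz$ with $\|z\|=1$ and $x\in[0,1]$. Line (c) keeps $z$ and replaces $x$ by $f(x)=x(3-x^2)/2$. Since $(1-x)(1+x/2)^2=1-3x^2/4-x^3/4\le1$,
\[
0\le1-f(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2}.
\]
Iterating gives $u=yz$ with $y\in[0,1]$ and $1-y\le(1-x)^q\le e^{-qx}$, where $q=(3/2)^m$. Therefore
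\[
\|cu-w\|=|cy-x|\le|c-x|+x(1-y)\le\|w-cv\|+1/q,
\]
by the reverse triangle inequality and $xe^{-qx}\le1/q$. Adding $\|w-cv\|$ proves the lemma.
\end{proof}

\section{The Conventions in Remark \ref{rem:compare}}\label{app:conv}

The theorem concerns one network that serves a whole class of inputs, which is how \cite{he} applies it. If the weights could depend on $X$, the readout could simply store the answer. In the following examples $d=3$ and $k=2$, and $N=3$ in the first two.

\paragraph{(i) The last gap is needed.}
Take $p_1=e_1$, $p_2=(e_2+e_3)/\sqrt2$ and $\delta=1/\sqrt2$. For $0<s<1$, the data matrices $\mathrm{diag}(2,1,1-s)$ and $\mathrm{diag}(2,1-s,1)$ both have $\lambda_1=4$ and $\lambda_2=1$. Their second eigenvectors are $e_2$ and $e_3$. A Transformer is continuous, so letting $s\to0$ shows that its worst error on these inputs is at least $1/\sqrt2$. With $\Delta=3$, however, the claimed bounds can be made arbitrarily small, uniformly in $s$.

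\paragraph{(ii) The product cannot always run to $k$.}
Let $R_\phi$ rotate the first two coordinates by the angle $\phi$. Take $X_\phi=R_\phi\,\mathrm{diag}(2,1,0)R_\phi^\top$ with $|\phi|\le0.1$, and let $p_i=e_i$ and $\delta=\epsilon_0=0.9$. Then $\tau=0$ and $\lambda_3=0$, so the printed bound demands $\wh v_2=(-\sin\phi,\cos\phi,0)^\top$ exactly. Going through the layers, shrink the interval of $\phi$ until every ReLU argument has constant sign. On the remaining interval the output is a polynomial in $\cos2\phi$ and $\sin2\phi$. By analyticity $\cos\phi$ would have period $\pi$, a contradiction.

\paragraph{(iii) The norm must depend on $N$.}
Keep $L$ and $\|\theta\|_{op}$ bounded and let $N\to\infty$. On inputs of bounded Frobenius norm, each attention layer changes $H$ by $O(1/N)$, while the FC layers act column by column with bounded Lipschitz constants. The readout vector $\tilde W_1\in\R^N$ has three entries of size $O(N^{-1/2})$. Place either $X_0$ or $X_{0.1}$ from (ii) in those three columns, with zero data elsewhere. The two outputs differ by $O(N^{-1/2})$, but the eigenvectors stay a fixed distance apart.

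\end{document}
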